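# Optimizing a Linear Function over the Efficient Set with a Logarithmic Expected Number of Bilinear Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jorge (2005) solves the problem Q of maximizing a linear function over the efficient set of a multiple objective linear program with at most $N+1$ tests, where $N$ is the number of efficient extreme points. A test asks for a point at which a nonnegative disjoint bilinear program takes the value zero. We give a randomized, monotonically increasing algorithm that is always exact. For $N\ge1$ it makes at most $4+15\log_2N$ tests in expectation, and never more than $2N$. The bounds hold for arbitrary real data, with no boundedness or nondegeneracy hypothesis, whichever solutions the tests return. With $n$ variables and $m$ equations, each test has $n+O(\log m)$ bilinear terms. Among methods that learn about the objective only through level tests, the order $\log N$ is optimal and requires randomization. We also show that if bilinear programs are solved to global optimality, then one program of linear size, with no penalty parameter, solves Q once an efficient extreme point is known.

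**Key words.** bilinear programming, global optimization, multiple objective linear programming, optimization over efficient sets, randomized algorithms.

## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $C\in R^{k\times n}$, consider the multiple objective linear programming (MOLP) problem P:

$$\text{VMAX}\{Cx : x\in X\},\qquad X=\{x\in R^n: Ax=b,\ x\ge0\}.\tag{1}$$

Inequalities between vectors are componentwise, $e$ is a vector of ones, and a superscript $t$ denotes transposition.

DEFINITION 1.1. A point $\bar x\in X$ is *efficient* if every $x\in X$ with $Cx\ge C\bar x$ satisfies $Cx=C\bar x$.

We write $E^P$ for the set of efficient points and $N$ for the number of efficient extreme points of $X$. For $v\in R^n$, problem Q is

$$\max\{v^tx: x\in E^P\}.\tag{2}$$

The set $E^P$ is usually nonconvex, and Q is NP-hard (see Kuno (2010)). Exact methods include the cutting plane procedures of Philip (1972) and Ecker and Song (1994), and the face search of Sayin (2000). Yamamoto (2002) gives a survey.

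The closest work is that of Jorge (2005), whose algorithm EFC needs no boundedness hypothesis. In each iteration it asks whether a certain bilinear program, with $n$ products of nonnegative variables, attains the value zero. A zero yields a better efficient point, and the absence of a zero proves optimality. The stated bound is $N+1$ iterations, and exponentially many can occur (Section 4.3).

Two other approaches reduce the number of nonconvex subproblems, at the price of a dependence on the numerical values of the data. The first is bisection on the objective level, used by Benson (1993) when $v$ depends linearly on the rows of $C$. For rational data, bisection has a bound that grows with the encoding length. The second is penalization (Dauer and Fosnaugh (1995), An et al. (1996)), which requires a sufficiently large parameter and the global optimum of the penalized problem. In the related field of bilevel programming, valid constants of this kind are derived from the encoding length (Buchheim (2023), Sugishita and Carvalho (2025)).

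Our main result, Theorem 4.1, replaces Jorge's $N+1$ tests by an expected number of at most $4+15\log_2N\le4+15n$ when $E^P\ne\varnothing$. It keeps the exactness, monotonicity and generality of EFC, and it still asks only for zeros. We know of no earlier bound for Q on the number of such tests that is polynomial in the dimensions alone. Theorem 4.2 gives a matching lower bound in a restricted model. Theorem 5.1 concerns the stronger subroutine that returns a global minimizer even when the minimum is positive. It shows that one call is then enough after a linear programming initialization, with no penalty parameter. Arithmetic is assumed exact throughout.

Several ideas are borrowed. Thinning a solution set by pairwise independent hashing goes back to Carter and Wegman (1979), Stockmeyer (1983) and Valiant and Vazirani (1986). It is well known that moving to a random better solution reaches the optimum in logarithmically many rounds (see, e.g., Dürr and Høyer (1996)). For Boolean problems, such a solution can be sampled with polynomially many NP queries (Jerrum et al. (1986)). Our control of the thinning rate resembles that used for random access channels (Hajek and van Loon (1982)). What we add is a way to hash the extreme points of a real, possibly degenerate polyhedron with only $O(\log m)$ extra products, and an analysis that bounds the total number of tests by $O(\log N)$.

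Section 2 collects preliminaries and Section 3 constructs the test. Section 4 states and analyzes the algorithm and gives an example. Section 5 treats the single program, and Section 6 concludes.

## 2. Definitions and Preliminaries

### 2.1. IDENTIFYING EXTREME POINTS

For $x\ge0$, let $\sigma(x)\in\{0,1\}^n$ be the indicator vector of the support $B=\{j:x_j>0\}$. A point $x\in X$ is extreme if, and only if, the columns $A^B$ are linearly independent. Hence distinct extreme points have distinct supports, each of size at most $m$. In particular $N\le2^n$.

DEFINITION 2.1. A vector $c\in R^n$ is *generic* if the system $(A^tw)_B=c_B$ has no solution $w$ whenever the columns $A^B$ are linearly dependent.

LEMMA 2.1. *A vector drawn uniformly from $\{1,\dots,4^n\}^n$ is generic with probability at least $1-2^{-n}$.*

*Proof.* For each dependent set $B$, fix $d\neq0$ supported in $B$ with $Ad=0$. If $(A^tw)_B=c_B$, then $c^td=0$. This event has probability at most $4^{-n}$, and there are at most $2^n$ sets $B$. □

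DEFINITION 2.2. A *filter of depth* $\ell\ge0$ consists of integers $a_0$ and $a=(a_1,\dots,a_n)$, all in $\{0,\dots,2^\ell-1\}$. A point $x$ *passes* the filter if

$$a_0+a^t\sigma(x)\equiv0\pmod{2^\ell}.\tag{3}$$

Every point passes the filter of depth 0.

LEMMA 2.2. *For a uniformly random filter of depth $\ell$, each extreme point passes with probability $2^{-\ell}$, and these events are pairwise independent.*

*Proof.* The first claim holds because $a_0$ is uniform. The supports of two distinct extreme points differ in some index $j$. With the other coefficients fixed, the map from $(a_0,a_j)$ to the two left sides of (3) is a bijection modulo $2^\ell$. □

### 2.2. EFFICIENCY AND BILINEAR TESTS

Let

$$S=\{s\ge0: C^t\lambda+A^tu+s=0\ \text{ for some }\lambda\ge e,\ u\in R^m\}.$$

A point of $X$ is efficient if, and only if, it maximizes $\lambda^tCx$ over $X$ for some $\lambda>0$ (Evans and Steuer (1973)). Scaling $\lambda$ and applying linear programming duality gives the following known form of that result.

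THEOREM 2.1. *A point $x\in X$ is efficient if, and only if, $s^tx=0$ for some $s\in S$.*

Thus $E^P$ is the union of the finitely many faces $F(s)=\{x\in X:s^tx=0\}$ with $s\in S$. If Q is feasible and bounded, its maximum is therefore attained at an efficient extreme point.

DEFINITION 2.3. A *simplified program* has two blocks of variables, each subject to its own linear constraints. It minimizes a sum of products, each formed by an affine function of the first block and an affine function of the second. All factors are nonnegative on the feasible set. A *zero* is a feasible point of objective value 0. A *test* returns a zero or reports that there is none.

The solver performing a test may return any zero. Its choice may depend on the data and on everything that has happened so far.

## 3. Theoretical Justification

We first settle unboundedness with the simplified program

$$\min\{s^td: Ad=0,\ v^td\ge1,\ d\ge0,\ s\in S\}.\tag{4}$$

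PROPOSITION 3.1. *Let $E^P\neq\varnothing$. Then Q is unbounded if, and only if, (4) has a zero.*

*Proof.* If Q is unbounded, then $v^tx$ is unbounded above on some $F(s)$. A suitably scaled recession direction $d$ of that face gives a zero.

Conversely, let $(d,s)$ be a zero, and let $\lambda,u$ correspond to $s$. On $X$ we have $\lambda^tCx=-u^tb-s^tx\le-u^tb$, so $\lambda^tCx$ has a maximizer $\bar x$. Moreover $\lambda^tCd=-u^tAd-s^td=0$. The whole ray from $\bar x$ in direction $d$ therefore consists of maximizers and is efficient. Along it, $v^tx$ is unbounded. □

Next we look for an efficient extreme point that exceeds a level $\alpha$ and passes a given filter. Put

$$g=\lceil\log_2(2m+2)\rceil,\qquad\omega=(1,2,\dots,2^{g-1})^t.$$

Since $2^g\ge2m+2$ and $2^g\ge2g$, we have $m+g\le2^g-1$. Consider the program

$$\min\ z^tx+\beta'^t\beta+\gamma'^t\gamma.\tag{5}$$

Its first block $(x,y,\sigma,\beta,\gamma)$ is subject to

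$$\begin{aligned}
&Ax-by=0,\qquad v^tx-\alpha y\ge1,\qquad y\ge1,\qquad x\ge\sigma,\\
&a_0+a^t\sigma=2^\ell\omega^t\beta,\\
&e^t\sigma+e^t\beta+\omega^t\gamma=2^g-1,\qquad\sigma\in[0,1]^n,\quad\beta,\gamma\in[0,1]^g.
\end{aligned}$$

Its second block $(s,z,w,\sigma',\beta',\gamma')$ is subject to

$$\begin{aligned}
&s\in S,\qquad z\ge s,\qquad z\ge\sigma',\qquad-z\le c-A^tw\le z,\\
&e^t\sigma'+e^t\beta'+\omega^t\gamma'=n+g,\qquad\sigma'\in[0,1]^n,\quad\beta',\gamma'\in[0,1]^g.
\end{aligned}$$

The homogenization by $y$ is Jorge's. Program (5) is a simplified program with $n+2g$ products and $O(m+n+k)$ variables and constraints. All its variables are continuous.

THEOREM 3.1. *Let $c$, $\alpha$ and a filter be given.*

*(i) If some efficient extreme point $\hat x$ with $v^t\hat x>\alpha$ passes the filter, then (5) has a zero.*

*(ii) At every zero of (5), the point $\hat x=x/y$ lies in $F(s)$, satisfies $v^t\hat x>\alpha$ and passes the filter. If $c$ is generic, $\hat x$ is an extreme point of $X$.*

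*Proof.* (i) Let $B$ be the support of $\hat x$ and let $\sigma=\sigma(\hat x)$. Take $y\ge1$ so large that $x=y\hat x$ satisfies $x\ge\sigma$ and $v^tx-\alpha y\ge1$.

Since $|B|\le m$, the integer $(a_0+a^t\sigma)/2^\ell$ lies between 0 and $m$. Let $\beta$ be its vector of binary digits. The integer $2^g-1-e^t\sigma-e^t\beta$ lies between 0 and $2^g-1$. Let $\gamma$ be its vector of binary digits. Put $(\sigma',\beta',\gamma')=e-(\sigma,\beta,\gamma)$, which satisfies the last equation of the second block.

By Theorem 2.1, some $s\in S$ vanishes on $B$. As the columns $A^B$ are independent, some $w$ satisfies $(A^tw)_B=c_B$. Let $z$ be the componentwise maximum of $s$, $\sigma'$ and $|c-A^tw|$. Then $z_B=0$, and we have a zero.

(ii) Clearly $\hat x\in X$ and $v^t\hat x>\alpha$. From $0\le s\le z$ and $z^tx=0$ we get $\hat x\in F(s)$.

Write $\xi=(\sigma,\beta,\gamma)$ and $\xi'=(\sigma',\beta',\gamma')$. Since $\sigma\le x$ and $\sigma'\le z$, these two vectors have disjoint supports. Hence $\xi+\xi'\le e$. Adding the last equations of the two blocks gives

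$$(e,e,\omega)^t(\xi+\xi')=n+g+2^g-1=(e,e,\omega)^te.$$

All the weights are positive, so $\xi+\xi'=e$. Together with the disjointness of the supports, this makes $\xi$ a 0–1 vector.

If $\sigma_j=1$, then $x_j\ge1$. If $\sigma_j=0$, then $z_j\ge\sigma'_j=1$, so $x_j=0$. Thus $\sigma=\sigma(\hat x)$, and (3) holds because $\omega^t\beta$ is an integer.

Finally, $z$ vanishes on the support $B$ of $\hat x$, so $(A^tw)_B=c_B$. For generic $c$, the columns $A^B$ must be independent. □

## 4. The Algorithm

A test makes good progress when only a few of the better extreme points pass the filter, since the solver then has little choice. The right depth is unknown, and it changes as the level rises. The algorithm tracks it by increasing the depth after each success and decreasing it after each failure.

### 4.1. STATEMENT OF THE ALGORITHM

**Step 0. (Initialization)** If $X$ or $S$ is empty, STOP: Q is infeasible. Otherwise find an efficient extreme point $\hat x$ and test (4). If it has a zero, STOP: Q is unbounded. Draw $c$ uniformly from $\{1,\dots,4^n\}^n$ and set $\ell=0$.

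**Step 1. (Exploration)** Draw a new uniformly random filter of depth $\ell$. Test (5) with $\alpha=v^t\hat x$. If a zero is returned, go to Step 3.

**Step 2. (Stopping Rule)** If $\ell=0$, STOP: $\hat x$ is optimal. Otherwise replace $\ell$ by $\ell-1$ and go to Step 1.

**Step 3. (Progression)** With the vector $s$ returned, replace $\hat x$ by an optimal extreme point of $\max\{v^tx:x\in F(s)\}$. Replace $\ell$ by $\min\{\ell+1,n\}$ and go to Step 1.

The initial point can be found by linear programming: take the vector $\lambda$ of any element of $S$ and maximize $\lambda^tCx$ over $X$. The random integers have $O(n)$ bits and every level is the value of an extreme point. For rational data, all the tests therefore have polynomial encoding length.

### 4.2. CONVERGENCE AND OTHER PROPERTIES OF THE ALGORITHM

PROPOSITION 4.1. *Let $E^P\ne\varnothing$. For every outcome of the random draws, each execution of Step 3 strictly increases $v^t\hat x$, and the algorithm stops with a correct answer after at most $2N$ tests.*

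*Proof.* By Proposition 3.1 we may assume that Q is bounded. By Theorem 3.1(ii), Step 3 produces a strictly better efficient extreme point. So at most $N-1$ tests of (5) succeed. Every failure except the last lowers $\ell$, and only successes raise it, so at most $N$ tests fail. Counting (4), there are at most $2N$ tests. A failure at depth 0 shows, by Theorem 3.1(i), that no efficient extreme point is better than $\hat x$. □

The next lemma measures the progress made by one test when the solver returns the worst point available.

LEMMA 4.1. *Let $x^1,\dots,x^r$ be distinct extreme points, $r\ge1$, and draw a uniformly random filter of depth $\ell$. Let $I$ be the least index of a point that passes, with $I=0$ if none does. Put $\mu=r2^{-\ell}$ and $q=\Pr(I\ge1)$. Then*

$$q\ge\frac{\mu}{1+\mu},\qquad\frac{\mathbb E I}{r+1}\ge\frac{q}{2(1+\mu)}.\tag{6}$$

*Proof.* Let $K$ be the number of points that pass. By Lemma 2.2, $\mathbb EK=\mu$ and $\mathbb EK^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives $q\ge(\mathbb EK)^2/\mathbb EK^2\ge\mu/(1+\mu)$. Also $q\le\mathbb EK=\mu$.

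For $i\ge1$, let $q_i=\Pr(I=i)$, so that $q_i\le2^{-\ell}$. Then

$$q^2=\sum_{i=1}^rq_i\Big(q_i+2\sum_{1\le j<i}q_j\Big)\le2^{-\ell}\sum_{i=1}^r(2i-1)q_i=\frac\mu r\,(2\,\mathbb EI-q).$$

Using first $q\le\mu$ and then $q/\mu\ge1/(1+\mu)$, we obtain

$$2\,\mathbb EI\ge\frac{rq^2}{\mu}+q\ge\frac{(r+1)q^2}{\mu}\ge\frac{(r+1)q}{1+\mu}.\qquad\square$$

THEOREM 4.1. *Let $A,b,C,v$ be real data with $E^P\neq\varnothing$. Whichever zeros the solver returns, the algorithm finds an optimal extreme point of Q, or proves that Q is unbounded, with an expected number of tests of at most*

$$4+15\log_2N.$$

*Proof.* If Q is unbounded, there is one test. Assume that Q is bounded, and fix a generic $c$.

Let $r$ be the current number of efficient extreme points that are strictly better than $\hat x$. Put $L=\lfloor\log_2r\rfloor$, with $L=-1$ when $r=0$. Since $r<2^n$, we have $L<n$. Define the potential

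$$\Phi=L+|\ell-L|+18\ln(r+1).$$

Note that $L+|\ell-L|=2\max\{\ell,L\}-\ell$ is nondecreasing in $L$. Initially $\ell=0$ and $r\le N-1$, so

$$\Phi\le2\log_2N+18\ln N\le15\log_2N.$$

Regard the final failure as setting $\ell=-1$. At that point $r=0$, so $\Phi=-1$.

We claim that, conditionally on the past, each test of (5) decreases $\Phi$ by at least 1 in expectation. If $r=0$, the test fails and $\Phi=\ell$ decreases by 1.

Let $r\ge1$. List the better points as $x^1,\dots,x^r$ in nondecreasing order of value, and use the notation of Lemma 4.1. By Theorem 3.1, the test succeeds exactly when $I\ge1$. In that case $F(s)$ contains some $x^i$ with $i\ge I$. In all cases, then, the new value of $r$ is at most $r-I$. The logarithmic term of $\Phi$ decreases by at least

$$18\ln\frac{r+1}{r+1-I}\ge\frac{18I}{r+1}.$$

By (6), its expected decrease is at least $9q/(1+\mu)$.

For the remaining part of $\Phi$ we may keep $L$ at its old value, because lowering $L$ cannot increase that part. We may also ignore the cap on $\ell$, because it acts only when $\ell=n>L$, where it prevents an increase. There are three cases.

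(a) If $\ell>L$, then $\mu<1$. The expected decrease of $\Phi$ is at least
$$(1-2q)+\frac{9q}{2}\ge1.$$

(b) If $\ell=L$, then $1\le\mu<2$. By (6), the expected decrease is at least
$$-1+\frac{9\mu}{(1+\mu)^2}\ge1.$$

(c) If $\ell<L$, then $\mu\ge2$. By (6), $q\ge2/3$ and $1-q\le1/(1+\mu)$. The expected decrease is at least
$$(2q-1)+\frac{9q}{1+\mu}\ge1-\frac2{1+\mu}+\frac6{1+\mu}\ge1.$$

This proves the claim. The number of tests is bounded, by Proposition 4.1, so we may sum the conditional expectations. For generic $c$, program (5) is thus tested at most $1+15\log_2N$ times in expectation.

By Lemma 2.1 and Proposition 4.1, nongeneric vectors $c$ add at most $2^{-n}\cdot2N\le2$ to the expectation. The test of (4) adds 1. □

COROLLARY 4.1. *If $A$ has rank $m$, the expected number of tests is at most $4+15\log_2\binom nm\le4+15n$, independently of $k$ and of the values of the data.*

We now ask whether another choice of levels and filters could do better. A *level method* knows P, an initial efficient extreme point and the value of that point. Its only further access to $v$ is through queries $(\alpha,\Sigma)$, where $\alpha$ is any real number and $\Sigma$ is any set of efficient extreme points. The reply is either a point of $\Sigma$ with value greater than $\alpha$, together with that value, or the statement that none exists.

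THEOREM 4.2. *Let $X$ be the unit simplex of $R^N$, $N\ge2$, and let $C$ be the identity, so that all $N$ vertices are efficient. Count the queries made until an optimal vertex is returned.*

*(i) Every deterministic level method makes at least $N-1$ queries for some $v$ and some valid replies.*

*(ii) Every randomized level method makes at least $\ln N$ queries in expectation for some $v$, when each reply is the worst admissible vertex.*

*Proof.* Give the initial vertex the value 0.

(i) The solver fixes the other values gradually. It keeps an open interval, initially $(0,1)$, that is to contain all unfixed values and whose left end is the largest fixed value.

If $\alpha$ exceeds the left end, the solver replies "none" and lowers the right end to $\alpha$ if necessary. Otherwise, if $\Sigma$ contains an unfixed vertex, the solver gives that vertex the midpoint as its value and returns it. In the remaining case it replies from the fixed values. Each query fixes at most one value, and the only optimal vertex is the last to be fixed.

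(ii) Let $\kappa_1,\dots,\kappa_{N-1}$ be independent and uniform in $\{1,\dots,M-1\}$, with $M$ chosen below. Assign the increasing values $\alpha_i=\sum_{j\le i}\kappa_jM^{-j}$ to the other vertices by a uniformly random permutation. Put $\alpha_0=0$, and let $i$ denote the index of the best value known so far.

Call a query *lucky* if $\alpha_{i+1}\le\alpha<\alpha_{i+1}+M^{-i-1}$. This interval contains all of $\alpha_{i+1},\dots,\alpha_{N-1}$. Consider the auxiliary run in which every query with $\alpha\ge\alpha_{i+1}$ receives the reply "none". It agrees with the true run until the first lucky query.

In the auxiliary run, condition on the digits $\kappa_j$, on the method's random choices, and on which vertices carry $\alpha_0,\dots,\alpha_i$. The other $r=N-1-i$ vertices are in uniformly random order. A query either leaves $r$ unchanged or returns the worst vertex in a nonempty subset of these $r$ vertices. That vertex is no better than a fixed member of the subset, for which the number of better vertices is uniform in $\{0,\dots,r-1\}$.

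Let $H_r$ be the $r$th harmonic number, with $H_0=0$. Since $\frac1r\sum_{j<r}H_j=H_r-1$, each query decreases $H_r$ by at most 1 in expectation. Let $\tau$ be the length of the auxiliary run, truncated at $h$ queries. The run is unfinished after $h$ queries with probability at most $\mathbb E\tau/h$, so

$$\mathbb E\tau\ge H_{N-1}\,(1-\mathbb E\tau/h).$$

As $H_{N-1}>\ln N$, we can fix $h$ so that $\mathbb E\tau\ge\ln N+\varepsilon$, with $\varepsilon>0$ independent of $M$.

Now fix the permutation and the method's random choices. In the auxiliary run, a level queried at index $i$ is determined by $\kappa_1,\dots,\kappa_i$ and by one bit for each earlier query. That bit records whether the earlier level was below the next value at the time. For each $i$ and each bit string, the resulting level is independent of $\kappa_{i+1}$, and it is lucky for at most one value of $\kappa_{i+1}$.

Hence one of the first $h$ queries is lucky with probability at most $N2^h/(M-1)$. The true run thus has expected length at least $\mathbb E\tau-hN2^h/(M-1)$, which exceeds $\ln N$ for large $M$. Some fixed $v$ attains this average. □

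On these instances the solver can always return an $s$ for which $F(s)$ is a single vertex. Both EFC and Steps 1–3, with generic $c$, then act as level methods. So the order of the bound in Theorem 4.1 is attained. Theorem 4.2 says nothing about methods that use $v$ in other ways.

### 4.3. AN EXAMPLE

Let $n=2m$ and $X=\{x\ge0:x_j+x_{m+j}=1,\ j=1,\dots,m\}$. Let $C$ be the identity and $v^tx=\sum_{j\le m}2^{j-1}x_j$. All $N=2^m$ vertices are efficient, and their values are $0,1,\dots,N-1$.

For any vertex $\hat x$, the choice $\lambda=e+\hat x$, $u=-2e$, $s=e-\hat x$ gives $F(s)=\{\hat x\}$. Starting from value 0, EFC may therefore be handed the vertices one by one in increasing order. It then makes $2^m$ tests.

To see the effect of a filter, take $m=3$, $\alpha=2$, $\ell=2$ and a generic $c$. Suppose that $a_0=1$ and $a=(1,0,3,0,1,0)^t$ are drawn. On the vertices, condition (3) reads

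$$2+x_1-x_2+3x_3\equiv0\pmod4.$$

Only $(x_1,x_2,x_3)=(0,1,1)$ passes. The solver must return this vertex, of value 6, whereas without the filter it could return the vertex of value 3.

For $m=30$, EFC may make more than $10^9$ tests. Theorem 4.1 bounds our expected number by 454.

## 5. A Single Bilinear Program

Suppose now that the solver returns a global minimizer of a simplified program even when the minimum is positive. We construct a program that determines its own penalty weight.

Let $x^0$ be an efficient extreme point and put $\alpha=v^tx^0-2$. Define

$$\begin{aligned}
Z_1&=\{(x,y)\ge0: Ax-by=0,\ v^tx-\alpha y=1\},\\
Z_2&=\{(s,\nu,u^+,u^-,\eta)\ge0: s+C^t(e+\nu)+A^t(u^+-u^-)=0,\ 2\eta=1\}.
\end{aligned}$$

The projection of $Z_2$ onto $s$ is $S$. Let $y^*$ be the least value of $y$ over the pairs in $Z_1\times Z_2$ with $s^tx=0$. These pairs form a finite union of polyhedra, so the minimum is attained. The point $(x^0/2,1/2)$ shows that $y^*\le1/2$.

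By Proposition 3.1, $y^*=0$ exactly when Q is unbounded. By Theorem 2.1, the pairs with $s^tx=0$ and $y>0$ yield exactly the efficient points $x/y$ of value greater than $\alpha$, and that value is $\alpha+1/y$. Solving Q therefore amounts to finding a pair with $s^tx=0$ and $y=y^*$.

Write $Z_i=\{\zeta\ge0:D_i\zeta=f_i\}$, where $f_i\neq0$. Let $\delta_i$ be the least positive coordinate of any extreme point of $Z_i$. Then $\delta_1\le1/2$, since $(x^0/2,1/2)$ is extreme in $Z_1$, and $\delta_2\le1/2$, since $\eta=1/2$. Put

$$Z_i^\#=\{p\ge0: p\ge D_i^t\pi,\ f_i^t\pi\ge1\ \text{ for some }\pi\}.$$

Every $p\in Z_i^\#$ satisfies $p^t\zeta\ge1$ on $Z_i$. This set is the blocker of Fulkerson (1971). The next lemma expresses $\delta_i$ through a bilinear function. It is similar in spirit to the complementarity formulation of Hoffman constants by Peña et al. (2021).

LEMMA 5.1. *Let $\theta\ge0$. If $r,w\ge0$, $D_i(r+w)=\theta f_i$ and $p\in Z_i^\#$, then*

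$$e^tw+\delta_i\,p^tr\ge\theta\delta_i.\tag{7}$$

*Moreover, some such $r,w,p$ satisfy $e^tw=\theta\delta_i$ and $p^tr=0$.*

*Proof.* Inequality (7) is trivial for $\theta=0$, and by scaling it suffices to prove both claims for $\theta=1$. Put $\rho_j=w_j/(r_j+w_j)$, with $\rho_j=0$ if the denominator vanishes. The left side of (7) is the value at $\zeta=r+w\in Z_i$ of the linear function

$$\sum_j\big(\rho_j+\delta_ip_j(1-\rho_j)\big)\zeta_j.$$

Its coefficients are nonnegative, so its minimum over $Z_i$ is attained at an extreme point $\zeta$. Let $\rho$ be the largest $\rho_j$ on the support of $\zeta$. The value at $\zeta$ is at least $\delta_i\rho+\delta_i(1-\rho)p^t\zeta\ge\delta_i$.

For the second claim, take an extreme point $\zeta$ with $\zeta_j=\delta_i$. Let $w$ have the single nonzero entry $w_j=\delta_i$, and let $r=\zeta-w$. The columns on the support of $\zeta$ are independent. So there is a $\pi$ such that $D_i^t\pi$ equals $1/\delta_i$ at $j$ and vanishes on the rest of that support. Then $f_i^t\pi=1$, and we take $p$ to be the positive part of $D_i^t\pi$. □

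Consider the program

$$\begin{aligned}
\min\quad&s^tx+(p^1)^tr^1+(p^2)^tr^2+(1+y)\,e^tw^2\\
\text{s.t.}\quad&(x,y)\in Z_1,\qquad p^1\in Z_1^\#,\qquad p^2\in Z_2^\#,\\
&(s,\nu,u^+,u^-,\eta)\in Z_2,\qquad r^1,w^1,r^2,w^2\ge0,\\
&D_1(r^1+w^1)=f_1,\qquad D_2(r^2+w^2)=(e^tw^1)f_2.
\end{aligned}\tag{8}$$

The first line of constraints describes one block and the other two lines describe the second. So (8) is a simplified program with $3n+2m+k+3$ products and $O(m+n+k)$ variables and constraints. The numbers $\delta_i$ do not appear in it.

THEOREM 5.1. *Let $E^P\neq\varnothing$. Program (8) has an optimal solution. At every optimal solution, $y=0$ if Q is unbounded. Otherwise $y>0$ and $x/y$ is optimal for Q.*

*Proof.* Put $\delta=\delta_1\delta_2$. Take a pair with $s^tx=0$ and $y=y^*$. Apply the second part of Lemma 5.1 with $\theta=1$ for $i=1$, and with $\theta=\delta_1$ for $i=2$. This gives a feasible point of value $\delta(1+y^*)$.

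Now take any feasible point, and let $R=(p^1)^tr^1+(p^2)^tr^2$. Two applications of (7) give

$$e^tw^2\ge\delta_2e^tw^1-\delta_2(p^2)^tr^2\ge\delta-R/2.\tag{9}$$

Moreover, on $Z_1\times Z_2$,

$$\delta y+y^*s^tx\ge\delta y^*.\tag{10}$$

Indeed, the left side is affine in each of the two points and has nonnegative coefficients, so it suffices to check pairs of extreme points. For such a pair, either $s^tx=0$ and $y\ge y^*$, or $s^tx\ge\delta$.

Let $\bar y=\min\{y,y^*\}\le1/2$. By (10), $\delta\bar y\ge\delta y^*-s^tx/2$. With (9) this yields

$$(1+y)e^tw^2\ge(1+\bar y)(\delta-R/2)\ge\delta(1+y^*)-\tfrac12s^tx-\tfrac34R.$$

The objective of (8) is therefore at least $\delta(1+y^*)+\frac12s^tx+\frac14R$.

Hence the minimum is $\delta(1+y^*)$, and every minimizer has $s^tx=0$ and $R=0$. It follows that $y\ge y^*$ and, by (9), that $e^tw^2\ge\delta$. Since $(1+y)e^tw^2=\delta(1+y^*)$, we conclude that $y=y^*$. □

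The minimum of (8) is always positive, so a test gives no information about it. Theorem 5.1 thus needs a stronger subroutine than Theorem 4.1 and does not replace it.

## 6. Conclusions

Problem Q can be solved exactly, for arbitrary real data, with $O(1+\log N)$ bilinear tests in expectation instead of $N+1$. The order is optimal among level methods. If global minimizers are available, one bilinear program of linear size suffices.

These results bound the number of subproblems. The subproblems themselves remain hard, and we report no computational experiments. We leave open whether a deterministic algorithm, doing only linear programming and polynomially many arithmetic operations between tests, can achieve a number of tests polynomial in the dimensions alone.

## References

An, L.T.H., Tao, P.D. and Muu, L.D. (1996), Numerical solution for optimization over the efficient set by d.c. optimization algorithms, *Operations Research Letters*, 19, 117–128.

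Benson, H. (1993), A bisection-extreme point search algorithm for optimizing over the efficient set in the linear dependence case, *Journal of Global Optimization*, 3, 95–111.

Buchheim, C. (2023), Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations, *Operations Research Letters*, 51, 618–622.

Carter, J.L. and Wegman, M. (1979), Universal classes of hash functions, *Journal of Computer and System Sciences*, 18, 143–154.

Dauer, J. and Fosnaugh, T. (1995), Optimization over the efficient set, *Journal of Global Optimization*, 7, 261–277.

Dürr, C. and Høyer, P. (1996), A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014.

Ecker, J. and Song, J. (1994), Optimizing a linear function over an efficient set, *Journal of Optimization Theory and Applications*, 83, 541–563.

Evans, J. and Steuer, R. (1973), A revised simplex method for linear multiple objective programs, *Mathematical Programming*, 5, 54–72.

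Fulkerson, D.R. (1971), Blocking and anti-blocking pairs of polyhedra, *Mathematical Programming*, 1, 168–194.

Hajek, B. and van Loon, T. (1982), Decentralized dynamic control of a multiaccess broadcast channel, *IEEE Transactions on Automatic Control*, 27, 559–569.

Jerrum, M., Valiant, L. and Vazirani, V. (1986), Random generation of combinatorial structures from a uniform distribution, *Theoretical Computer Science*, 43, 169–188.

Jorge, J.M. (2005), A bilinear algorithm for optimizing a linear function over the efficient set of a multiple objective linear programming problem, *Journal of Global Optimization*, 31, 1–16.

Kuno, T. (2010), Linear optimization over efficient sets, *RIMS Kôkyûroku*, 1676.

Peña, J., Vera, J. and Zuluaga, L. (2021), New characterizations of Hoffman constants for systems of linear constraints, *Mathematical Programming*, 187, 79–109.

Philip, J. (1972), Algorithms for the vector maximization problem, *Mathematical Programming*, 2, 207–229.

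Sayin, S. (2000), Optimizing over the efficient set using a top-down search of faces, *Operations Research*, 48, 65–72.

Stockmeyer, L. (1983), The complexity of approximate counting, *Proceedings of the 15th ACM Symposium on Theory of Computing*, 118–126.

Sugishita, N. and Carvalho, M. (2025), Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

Valiant, L. and Vazirani, V. (1986), NP is as easy as detecting unique solutions, *Theoretical Computer Science*, 47, 85–93.

Yamamoto, Y. (2002), Optimization over the efficient set: overview, *Journal of Global Optimization*, 22, 285–317.
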